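# The Exact Stabilization Threshold of a Gaussian Cascade with Any Number of Linear Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy linear plant is to be stabilized in mean square over a cascade of $L\ge2$ Gaussian channels under time-average power constraints. The sensor sees the state and the past control actions. The relays have no feedback and apply causal linear filters, which may vary with time and have unbounded memory. We find the exact stabilization threshold of this network for every $L$, all signal-to-noise ratios, and controllable plants of any dimension. It is given by an obstacle problem in the complex plane. Above the threshold even a non-linear sensor and controller fail, and below it periodic linear policies succeed. The threshold does not depend on the order of the hops and always exceeds that of amplify-and-forward. For $L\ge3$ hops of equal signal-to-noise ratio $p$, it is exactly proportional to $p$ up to a constant multiple of $L$. For fixed $p$ it is asymptotic to $\gamma p/L$, with an absolute constant $\gamma$. Over three or more equal hops, linear time invariant policies need strictly more power than periodic ones for every sufficiently weakly unstable noisy first order plant.

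## I. Introduction

A sensor that is far from its controller may have to communicate through a chain of relays, and the simplest relays are linear. Zaidi, Oechtering, Yüksel and Skoglund [1] studied stabilization over such a cascade. Their sufficient condition uses relays that rescale the last received sample, and their necessary condition is a cut-set bound. They observed that the ratio of the two tends to zero as the cascade grows.

This leaves open how much of the gap is due to linearity itself. We ask: *what is the largest instability that a cascade of linear relays can stabilize, if the relays may use memory and vary with time?* The problem is a non-convex optimization over products of arbitrarily large triangular matrices. We show that it reduces to a problem in one complex variable, however many relays there are.

### A. Problem Formulation

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_t\in\mathbb R^d. \tag{1}$$
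As in [1], $(A,B)$ is controllable, all eigenvalues of $A$ have modulus at least one, and $\{W_t\}$ is zero mean white Gaussian noise. The state $X_0$ has finite second moment and finite differential entropy.

At each time the $L\ge2$ hops are used once, in order:
$$Y^i_t=S^i_t+Z^i_t,\quad i=1,\dots,L,\qquad R_t:=Y^L_t .$$
The $Z^i_t$ are standard Gaussian, and $X_0$ and all noise variables are independent. The sensor and controller use measurable policies $S^1_t=f_t(X_{[0,t]},U_{[0,t-1]})$ and $U_t=\pi_t(R_{[0,t]})$. The relays are linear, with arbitrary deterministic real coefficients:
$$S^i_t=\sum_{s\le t}g^i_{t,s}Y^{i-1}_s,\qquad i=2,\dots,L. \tag{2}$$
The signal-to-noise ratios (SNRs) $p=(p_1,\dots,p_L)\in(0,\infty)^L$ impose
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[(S^i_t)^2]\le p_i. \tag{3}$$

**Definition 1.1.** The plant is *stabilizable with linear relays* if some policies satisfying (2) and (3) give $\sup_t\mathbb E\|X_t\|^2<\infty$.

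Logarithms are natural, and $\langle\cdot\rangle$ denotes the mean over the unit circle.

### B. Literature Review

Over one Gaussian channel the threshold for $\log|\det A|$ is the capacity. It is reached by linear time invariant (LTI) policies under an observability condition [2], and by linear time sharing in general [1]. Sufficient conditions for noisy channels in series appear in [1], [3], [4]. Linear policies for parallel channels are studied in [5]–[7]. Linear relaying with feedback on every hop, which our relays lack, is studied in [8].

Relays with memory are familiar in communication. El Gamal, Mohseni and Zahedi [9] studied general linear relaying without feedback, including transmission in bursts. Elias [10] showed that noise-to-signal ratios in networks of Gaussian channels behave much like resistances. Apart from [1], the closest work is that of Agrawal, Love and Balakrishnan [11], who gave achievable rates for filter-and-forward relays with feedback to the source.

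Once the relay filters are fixed, the cascade is a colored Gaussian channel with feedback. Such channels are treated by Cover and Pombra [12] and Kim [13]. In the stationary case, the part of the input that is independent of the feedback can be removed [13]–[15]. These results concern a given channel. Here the channel is also optimized, and the relay powers depend on the sensor's use of feedback. We know of no published matching converse for this problem.

### C. Main Contributions

- Sec. II states the exact threshold $C(p)$ for linear relays.
- Sec. III proves necessity, for arbitrary sensors and controllers.
- Sec. IV proves sufficiency for noisy multi-dimensional plants, using periodic linear policies.
- Sec. V shows that $C$ is symmetric in the hops and exceeds the amplify-and-forward rate. It also gives elementary bounds that differ by a factor below $2.1$.
- Sec. VI treats three or more equal hops. It gives the low SNR and long cascade laws, and shows that LTI policies are suboptimal for weakly unstable noisy first order plants.

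## II. The Stabilization Threshold

For $z\in\mathbb C$ we always write $a=|z|^2$ and $b=|z-1|^2$. For $\tau\in(0,\infty)^L$ put
$$x_i(z,\tau)=a\sum_{j<i}\frac{\tau_i}{\tau_j}+b\sum_{j\ge i}\frac{\tau_i}{\tau_j}. \tag{4}$$
In an LTI loop, $x_i$ is the spectral density that the channel noises produce at the input of hop $i$. There $z$ is the value of the sensitivity function, and $\tau_i$ is the power gain from hop $1$ to hop $i$.

A *Jensen measure* is a compactly supported probability measure $\nu$ with $\int\varphi\,d\nu\ge\varphi(1)$ for every subharmonic $\varphi$ on $\mathbb C$. An example is the harmonic measure at $1$ of a bounded domain containing $1$. Under a Jensen measure,
$$\mathbb Ez=1,\qquad \mathbb E(a-b)=1,\qquad \mathbb E\log|z|\ge0.$$

**Definition 2.1.** A *design* is a random pair $(z,\tau)$, with values in a compact subset of $\mathbb C\times(0,\infty)^L$, such that the law of $z$ is a Jensen measure. Its *rate* is $\mathbb E\log|z|$ and its *powers* are $\mathbb Ex_i(z,\tau)$. Let $C(p)$ be the supremum of the rates of designs with powers at most $p$.

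The function $C$ is non-decreasing, and mixing designs shows that it is concave. Taking $z\equiv1$ with rapidly decreasing $\tau_i$ gives $C\ge0$. It is finite because $\mathbb E\log|z|\le\frac12\log(1+\mathbb Eb)$ and $b\le x_1$.

**Theorem 2.1.** *The plant (1) is not stabilizable with linear relays if $\log|\det A|>C(p)$. If $\log|\det A|<C(p)$, it can be stabilized with periodic linear policies at all nodes.*

The two statements are proved as Theorems 3.1 and 4.1. Both use a dual description of $C$. For $\mu\in(0,\infty)^L$ let $|\mu|=\sum_i\mu_i$ and
$$c_\mu(z)=\inf_\tau\sum_i\mu_ix_i(z,\tau),\qquad \psi_\mu(z)=\log|z|-c_\mu(z).$$

We also need a special class of designs. Let $q$ be a real polynomial of degree $k\ge1$, with $|q(0)|<1$ and no critical value of modulus one. Put $f(z)=q(1/(z-1))$, and suppose that $\Gamma=\{|f|=1\}$ avoids $0$. Draw a uniform point of the unit circle, and let $z$ be uniform among its $k$ preimages under $f$. The law of $z$ is the harmonic measure at $1$ of the bounded domain $\{|f|>1\}$. Let $\tau=\tau(z)$ be continuous on $\Gamma$, with $\tau_1=1$ and $\tau(\bar z)=\tau(z)$. We call $(z,\tau)$ a *lemniscate design*.

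**Lemma 2.1.**

1. *$c_\mu$ is continuous, $c_\mu(1)=0$, and $c_\mu-|\mu|b$ is subharmonic.*
2. *$\psi_\mu$ has a least superharmonic majorant $V_\mu$ on $\mathbb C$. It is finite and continuous, and it is harmonic on the bounded open set $D_\mu=\{V_\mu>\psi_\mu\}$.*
3. *$V_\mu(1)=\sup_p\{C(p)-\mu\cdot p\}$, and*
$$C(p)=\inf_{\mu\in(0,\infty)^L}\{\mu\cdot p+V_\mu(1)\}. \tag{5}$$
4. *$C(p)$ is unchanged if one allows only finite mixtures of lemniscate designs and silence, which has zero rate and zero powers.*

The proof is in Appendix A. Finding $V_\mu$ is a planar obstacle problem. The duality between Jensen measures and superharmonic envelopes is classical; see [16].

## III. Necessary Condition for Stabilization

Stack the signals at times $0,\dots,n-1$ into vectors. Then (2) reads $S^i=G_iY^{i-1}$ with $G_i$ lower triangular. Put $H_1=I$ and $H_i=G_i\cdots G_2$. When these matrices are invertible,
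$$H_L^{-1}R=S^1+\tilde N,\qquad \tilde N=\sum_jH_j^{-1}Z^j,\qquad S^i=H_i\Big(S^1+\sum_{j<i}H_j^{-1}Z^j\Big).$$
Suppose that $S^1=(M-I)\tilde N+\Xi$, where $\Xi$ is uncorrelated with the channel noises. Then
$$\mathbb E\|S^i\|^2=P_i(M)+\mathbb E\|H_i\Xi\|^2,\qquad P_i(M):=\sum_j\big\|H_i(M-\mathbf 1_{\{j\ge i\}}I)H_j^{-1}\big\|_F^2, \tag{6}$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 3.1.** *If the $H_i$ are invertible and $M$ is a complex matrix with eigenvalues $z_1,\dots,z_n$, then $\sum_i\mu_iP_i(M)\ge\sum_kc_\mu(z_k)$.*

*Proof.* Choose a unitary $Q$ with $Q^*MQ$ lower triangular. Then choose unitary $Q_i$ with $Q_iH_iQ$ lower triangular, as in the periodic Schur decomposition [17]. These substitutions preserve $P_i$. The $k$-th diagonal entries of the matrices in (6) now contribute $x_i(z_k,\tau)$, where $\tau_j=|(Q_jH_jQ)_{kk}|^2$. Discard the other entries. ∎

A causal sensor has $M-I$ strictly lower triangular, so all eigenvalues equal $1$ and the lemma says nothing. The key step below is to place $M$ at the center of a holomorphic family of non-causal matrices.

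**Theorem 3.1.** *If the plant (1) is stabilizable with linear relays, then $\log|\det A|\le C(p)$.*

*Proof.* **Step 1: reduction to second moments.** This step follows [12]. Write $R=H_LS^1+N$, where $N=\sum_jG_L\cdots G_{j+1}Z^j$, and let $\Omega=(X_0,W_{[0,n-1]})$. By induction, $S^1_t$ is a function of $\Omega$ and $N_{[0,t-1]}$. With $K_R$ and $K_N$ denoting second moment matrices,
$$n\log|\det A|-O(1)\overset{(a)}\le I(\Omega;R)\overset{(b)}=h(R)-h(N)\overset{(c)}\le\frac12\log\frac{\det K_R}{\det K_N}=:J .$$
For $(a)$, note that $X_n-A^nX_0$ is a function of $(W,R)$. Hence
$$I(\Omega;R)\ge I(X_0;R\mid W)=h(X_0)+n\log|\det A|-h(X_n\mid W,R),$$
and the last entropy is bounded above by stability. Equality $(b)$ holds because, given $\Omega$, each $R_t$ is $N_t$ shifted by a function of the past. Inequality $(c)$ is the Gaussian entropy bound.

Linear regression gives $S^1=FN+\Xi$ with $\mathbb E[\Xi N^T]=0$. The matrix $F$ is strictly lower triangular, since $S^1_t$ is independent of the innovations of $N$ at times $t$ and later. Also $Z^j-\mathbb E[Z^j\mid N]$ is independent of $(\Omega,N)$, so $\Xi$ is uncorrelated with every $Z^j$. We shall prove
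$$J\le\sum_i\mu_i\mathbb E\|S^i\|^2+nV_\mu(1). \tag{7}$$
Both sides are continuous functions of $(F,K_\Xi,G_2,\dots,G_L)$, because $K_N\succeq I$. We may therefore assume that $K_\Xi\succ0$ and that every $G_i$ is invertible. Then (6) holds with $M=I+FH_L$, whose eigenvalues all equal $1$.

**Step 2: a holomorphic family.** Let $K=\sum_jH_j^{-1}H_j^{-T}$ and $K'=MKM^T+K_\Xi$, so that $J=\frac12\log(\det K'/\det K)$. Take a singular value decomposition
$$K'^{-1/2}MK^{1/2}=O_1\operatorname{diag}(\sigma_k)O_2.$$
Since $K_\Xi\succ0$, all $\sigma_k<1$. Define
$$M(\zeta)=K'^{1/2}O_1\operatorname{diag}\Big(\frac{\sigma_k+\zeta}{1+\sigma_k\zeta}\Big)O_2K^{-1/2}.$$
This function is holomorphic near the closed unit disc, and $M(0)=M$. On the unit circle $M(\zeta)KM(\zeta)^*=K'$, so $\log|\det M(\zeta)|=J$ there. Since $\langle M(\zeta)\rangle=M$,
$$\big\langle(M(\zeta)-M)K(M(\zeta)-M)^*\big\rangle=K'-MKM^T=K_\Xi .$$
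Expand the squares in $P_i(M(\zeta))$. The cross terms have mean zero, so
$$\langle P_i(M(\zeta))\rangle=P_i(M)+\operatorname{tr}(H_iK_\Xi H_i^T)=\mathbb E\|S^i\|^2 .$$

**Step 3: the eigenvalues.** Let $z_k(\zeta)$ be the eigenvalues of $M(\zeta)$. Outside a finite set they can locally be chosen holomorphic. Thus $\sum_kV_\mu(z_k(\zeta))$ is superharmonic outside that set. Being continuous, it is superharmonic throughout. Therefore
$$J-\sum_i\mu_i\mathbb E\|S^i\|^2\overset{(a)}\le\Big\langle\sum_k\psi_\mu(z_k(\zeta))\Big\rangle\le\Big\langle\sum_kV_\mu(z_k(\zeta))\Big\rangle\overset{(b)}\le nV_\mu(1),$$
where $(a)$ uses Step 2 and Lemma 3.1, and $(b)$ uses $z_k(0)=1$. This is (7). Divide by $n$, let $n\to\infty$, and apply (3) and (5). ∎

## IV. Sufficient Condition for Noisy Multi-dimensional Systems

We reverse the preceding argument. Starting from a diagonal non-causal matrix, we move all its eigenvalues to $1$ by a bounded perturbation of rank one. The perturbation carries the message.

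**Lemma 4.1.** *Let $0<r<C(p)$, and suppose that the sensor knows the past values of $R_t$. There are $\delta>0$ and $K_0<\infty$ such that, for every large $n$, a linear scheme of length $n$ does the following. Given a square integrable real variable $\theta$ independent of the channel noise in the block, it delivers $\theta+\eta$ to the controller. The error $\eta$ is a linear function of that noise, and*
$$\mathbb E\eta^2\le e^{-2nr},\qquad \mathbb E\|S^i\|^2\le n(p_i-\delta)+K_0\mathbb E\theta^2 .$$

*Proof.* First consider one lemniscate design, with rate $r_0>0$ and powers $\bar x_i$. Let $n=km$, and let $z_1,\dots,z_n$ be the solutions of $f(z)^m=1$. They are distinct and closed under conjugation. As $m\to\infty$, their empirical distribution converges to the law of $z$, by convergence of Riemann sums.

Comparing zeros, poles and values at infinity gives
$$\frac{(z-1)^n}{\prod_j(z-z_j)}=\frac{1-q(0)^m}{1-f(z)^m}=1+\sum_j\frac{\rho_j}{z-z_j},\qquad \rho_j=-\frac{(1-q(0)^m)f(z_j)}{mf'(z_j)} .$$
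Since $f'\ne0$ on $\Gamma$, we have $\rho_j=O(1/n)$. Put
$$\Lambda=\operatorname{diag}(z_j),\qquad u=n^{-1/2}(1,\dots,1)^T,\qquad v=n^{1/2}(\rho_j)_j,\qquad M=\Lambda-uv^T .$$
Then $\|u\|=1$ and $\|v\|=O(1)$. The matrix determinant lemma gives $\det(zI-M)=(z-1)^n$.

Let $H_i=\operatorname{diag}\big(\sqrt{\tau_i(z_j)}\big)_j$. These matrices and their inverses are uniformly bounded, so
$$P_i(M)=P_i(\Lambda)+O(\sqrt n)=n\bar x_i+o(n). \tag{8}$$
Moreover $1+v^TM^{-1}u=\det\Lambda/\det M=\prod_jz_j$. Hence
$$y:=M^{-1}u\quad\text{satisfies}\quad\|y\|\ge e^{nr_0-o(n)}. \tag{9}$$

We now make these matrices real and causal. Consider the vectors whose entries at conjugate points $z_j$ are conjugate. They form a real Euclidean space of dimension $n$, which contains $u$ and is invariant under $M$ and the $H_i$. The only eigenvalue of $M$ is $1$, so this space has an orthonormal basis in which $M-I$ is strictly lower triangular. Use this basis.

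For $i\ge2$, multiply $H_i$ on the left by an orthogonal matrix that makes it lower triangular. These changes preserve (8), (9) and the bounds on $H_i^{\pm1}$.

The relays use the causal filters $G_i=H_iH_{i-1}^{-1}$, and the sensor sends
$$S^1=(M-I)\tilde N+u\theta .$$
This is causal because $\tilde N=H_L^{-1}R-S^1$. The controller computes $M^{-1}H_L^{-1}R=\tilde N+y\theta$ and takes its inner product with $y/\|y\|^2$. The covariance of $\tilde N$ is bounded, so by (9) the error variance is at most $e^{-2nr_0+o(n)}$. By (6) and (8), hop $i$ uses energy $n\bar x_i+o(n)+O(\mathbb E\theta^2)$.

In general, take a mixture from Lemma 2.1(4) and add a little silence, so that its rate exceeds $r$ and its powers are at most $p_i-2\delta$. Replace components of rate zero by silence. Divide the block among the components in proportion to their weights, up to $O(1)$ rounding.

The first sub-block sends $\theta$. Each later one sends the current error, which the sensor knows, normalized to unit variance, as in the Schalkwijk–Kailath scheme [18]. The error variances multiply and the energies add, which proves the lemma. ∎

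**Theorem 4.1.** *If $\log|\det A|<C(p)$, the plant (1) can be stabilized with periodic linear policies at all nodes.*

*Proof.* We share time among the modes, as in [1, Sec. VI]. In real Jordan coordinates $\|A^ne_j\|\le|\lambda_j|^ne^{o(n)}$, where $\prod_j|\lambda_j|=|\det A|$. Choose $0<r<C(p)$ and $\beta_j>0$ such that $\beta_jr>\log|\lambda_j|$ and $\sum_j\beta_j<1$.

Use periods of length $n$, and let $X$ be the state at the start of a period. For each $j$, send $\varepsilon X_j$ by Lemma 4.1 in $\lfloor\beta_jn\rfloor$ steps. During these steps the controller applies $R_t$ times a fixed non-zero input vector, so the sensor learns $R_t$ from $U_t$.

The controller obtains $\hat X=X+\eta/\varepsilon$, where $\eta$ is the vector of errors. By controllability it can use the last $d$ steps to cancel both $A^n\hat X$ and the effect of its earlier inputs. The state $X'$ at the start of the next period then satisfies
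$$\mathbb E\|\varepsilon X'\|^2=\mathbb E\|A^n\eta\|^2+\varepsilon^2\sum_{s<n}\mathbb E\|A^sW_0\|^2 .$$

The first term tends to zero as $n\to\infty$. Fix a large $n$ for which it is at most $1/2$ and $n\delta\ge K_0$. Then fix $\varepsilon$ so that the second term is at most $1/2$ and $\mathbb E\|\varepsilon X_0\|^2\le1$. Every period now starts with $\mathbb E\|\varepsilon X\|^2\le1$. Hence the state has bounded second moment at all times, and hop $i$ uses energy at most $np_i$ per period. ∎

**Remark 4.1.** In the half-duplex schedule of [1, Sec. III], one use of the cascade takes $L$ plant steps. Both proofs then apply with $A^{Ln}$ in place of $A^n$. With the power constraints read as time averages, the threshold in the notation of [1] is
$$\tfrac1L\,C\big(LP_S/N_1,\;LP_r^1/N_2,\;\dots,\;LP_r^{L-1}/N_L\big).$$

## V. Comparison with Amplify-and-Forward

Define
$$C_{\rm AF}(p)=-\frac12\log\Big(1-\prod_i\frac{p_i}{1+p_i}\Big),\qquad \bar p=\Big(\sum_i\frac1{p_i}\Big)^{-1}.$$
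The first quantity is the capacity of the channel formed by memoryless relays with constant gains at full power. After the normalization of Remark 4.1, it is at least the rate in the sufficient condition of [1, Theorem 3.2].

**Proposition 5.1.** *$C(p)$ is invariant under permutations of the hops, $C(p)>C_{\rm AF}(p)$, and*
$$\frac{(\log2)^2}2\log(1+\bar p)\le C(p)\le\frac12\log(1+\bar p). \tag{10}$$

Since $\bar p<\min_ip_i$, linear relays never reach the cut-set bound.

*Proof.* **Symmetry.** Let $a,b>0$ and $\sigma=a-b\ne0$. From (4),
$$\frac{x_i+\sigma}{\tau_i}=\frac{x_{i+1}}{\tau_{i+1}}\quad(i<L),\qquad \frac{x_L+\sigma}{\tau_L}=\frac ab\,\frac{x_1}{\tau_1}.$$
Hence
$$x_i>0,\qquad x_i+\sigma>0,\qquad\prod_i\frac{x_i}{x_i+\sigma}=\frac ba. \tag{11}$$
Conversely, given (11), define $\tau$ by the first $L-1$ relations. The last relation follows. Summing all of them gives $x_1/\tau_1=b\sum_j1/\tau_j$, and then (4) follows.

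So (11) describes all vectors of the form (4), and it is symmetric. Thus $c_\mu$ is symmetric in $\mu$, at the excluded points by continuity. Now use (5).

**Strict improvement.** Let $z$ have the harmonic measure at $1$ of the disc of radius $e^{C_{\rm AF}}$. Apply (11) to the numbers $\mathbb Ea$ and $\mathbb Eb=\mathbb Ea-1$. It gives a constant $\tau$ for which this design has powers $p$. Its rate is $C_{\rm AF}$.

Suppose that the design is optimal. Let $\mu\ge0$ be a supergradient of $C$ at $p$. It is non-zero because $C$ is unbounded. The design maximizes $\mathbb E[\log|z|-\mu\cdot x]$. Varying $\tau_1$ as a continuous function of $z$ gives
$$\mu_1b\sum_{j>1}\frac{\tau_1}{\tau_j}=a\sum_{i>1}\mu_i\frac{\tau_i}{\tau_1}$$
on the whole circle. There $a$ is constant and $b$ is not. This forces $\mu=0$, a contradiction.

**Upper bound.** Put $\alpha_i=\bar p/p_i$, so that $\sum_i\alpha_i=1$. Pairing the terms $(i,j)$ and $(j,i)$ gives
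$$\sum_i\alpha_i^2x_i\ge b\sum_i\alpha_i^2+2\sqrt{ab}\sum_{i<j}\alpha_i\alpha_j .$$
Also $\mathbb E\sqrt{ab}\ge\operatorname{Re}\mathbb E[\bar z(z-1)]=\mathbb Eb$. Thus $\mathbb Eb\le\sum_i\alpha_i^2p_i=\bar p$, and the rate is at most $\frac12\log(1+\bar p)$.

**Lower bound.** Use amplify-and-forward with powers $p/\alpha$ for a fraction $\alpha$ of the time. This gives $C(p)\ge-\frac\alpha2\log(1-e^{-\alpha/\bar p})$. If $\bar p\log2\le1$, take $\alpha=\bar p\log2$. Otherwise take $\alpha=1$ and use
$$(1-e^{-1/\bar p})^{-1}\ge\bar p+\tfrac12\ge\sqrt{1+\bar p}.\qquad∎$$

## VI. Symmetric Cascade Network

In this section all hops have the same SNR $p>0$. Write
$$C_L(p)=C(p,\dots,p),\qquad \gamma_L=\sup_{p>0}\frac{C_L(p)}p,\qquad \phi_L(z)=\sum_{k=1}^La^{1-k/L}b^{k/L}.$$
By (10),
$$(\log2)^2/2\le L\gamma_L\le1/2. \tag{12}$$
An *LTI policy* is one in which the sensor, the relays and the controller are all causal convolutions. Their transfer functions need not be rational or stable.

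**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following hold.*

1. *For $L\ge3$ and $0<p\le cL$, we have $C_L(p)=\gamma_Lp$.*
2. *As $L\to\infty$,*
$$L\gamma_L\to\gamma:=\sup_\nu\frac{\int\log|z|\,d\nu}{\int\!\int_0^1a^{1-s}b^s\,ds\,d\nu},$$
*where $\nu$ ranges over the Jensen measures other than the point mass at $1$. Hence $C_L(p)\sim\gamma p/L$ for every fixed $p$.*
3. *Let $L\ge3$. Consider a first order plant with $A=\lambda$, $\mathbb EW_t^2>0$ and $0<\log|\lambda|<c/5$. The infimal SNR for stabilization by periodic linear policies is $p^*=\log|\lambda|/\gamma_L$. The infimal SNR for LTI policies is strictly larger.*

We first specialize Sec. II. Take $\mu_i=\kappa/L$, and group the terms of $\sum_ix_i$ by $i-j$ modulo $L$. The arithmetic–geometric mean inequality gives $\frac1L\sum_ix_i\ge\phi_L$. For $ab>0$, the choice $\tau_i=(b/a)^{(i-1)/L}$ makes every $x_i$ equal to $\phi_L$. Hence the obstacle is $\psi_\kappa=\log|z|-\kappa\phi_L$.

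By Lemma 2.1(3), symmetry and concavity, $V_\kappa(1)=\sup_p\{C_L(p)-\kappa p\}$. Therefore
$$V_\kappa(1)=0\iff\kappa\ge\gamma_L. \tag{13}$$
Let $V$ and $\psi$ correspond to the critical value $\kappa=\gamma_L$, and put $w=V-\psi$. Then $w\ge0$ and $w(1)=0$.

**Lemma 6.1.** *There is an absolute constant $c>0$ such that, for all $L\ge3$, every zero $z\ne1$ of $w$ satisfies $\min(a,b)\ge c$. In particular, $\phi_L(z)\ge cL$ at such a zero.*

The proof is in Appendix B. The lemma says that an optimal low power design is either silent or uses power at least $cL$.

*Proof of Theorem 6.1.* **Part 1.** By Lemma 6.1, the set $\{w>0\}\cup\{1\}$ is open. The function $V$ is harmonic on it, since the point $1$ is removable. Let $z$ have the harmonic measure at $1$ of the component containing $1$, and let $p_0=\mathbb E\phi_L(z)$. Then $p_0\ge cL$, and $\mathbb E\psi(z)=\mathbb EV(z)=V(1)=0$.

With $\tau$ as above, we obtain a design with rate $\gamma_Lp_0$ and all powers equal to $p_0$. Concavity and $C_L\ge0$ give $C_L(p)=\gamma_Lp$ for $p\le p_0$.

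**Part 2.** Every Jensen measure satisfies $\int\psi\,d\nu\le V(1)=0$. That is, $\int\log|z|\,d\nu\le L\gamma_L\int(\phi_L/L)\,d\nu$. Convergence of Riemann sums gives $\liminf L\gamma_L\ge\gamma$.

For the reverse inequality use the design of Part 1. The function $s\mapsto\mathbb E[a^{1-s}b^s]$ is convex, and its value at $0$ exceeds its value at $1$ by one. By the trapezoid rule its integral is at most $(p_0+\frac12)/L$. Hence
$$L\gamma_L\le\gamma\Big(1+\frac1{2p_0}\Big)\le\gamma\Big(1+\frac1{2cL}\Big).$$

**Part 3.** By (12), $p^*<cL$. Part 1 and Theorem 2.1 therefore give the first claim.

Consider an LTI policy that stabilizes at SNR $p$. Normalize $B=1$, and treat transfer functions as formal power series in the delay $\zeta$. The plant is $\Pi=\zeta/(1-\lambda\zeta)$. Write $S^1=F_1X+\zeta F_2U$ and $U=F_3R$. The loop gain is $G=H_L(F_1\Pi+\zeta F_2)F_3$, and the sensitivity is $\mathcal S=1/(1-G)$. Note that $\mathcal S(0)=1$.

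Let $T_{ij}$ be the transfer function from $Z^j$ to $S^i$. By (3) it lies in the Hardy space $\mathcal H^2$, and $\sum_j\|T_{ij}\|_2^2\le p$. With indices modulo $L$ and $1\le k\le L$, the function $T_{i,i-k}$ is $\mathcal S$ times $k$ consecutive filters of the loop. Hence
$$T_{ii}=\mathcal S-1,\qquad \prod_iT_{i,i-k}=\mathcal S^LG^k=\mathcal S^{L-k}(\mathcal S-1)^k .$$
The arithmetic–geometric mean inequality yields
$$\langle\phi_L(\mathcal S(\rho\zeta))\rangle\le p\qquad(0<\rho<1). \tag{14}$$

The transfer functions from $Z^L$ to $X$, from $W$ to $R$, and from $W$ to $X$ also lie in $\mathcal H^2$. They satisfy $T_{XZ}=\Pi F_3\mathcal S$ and $T_{XW}=\Pi(1+F_3T_{RW})$. Thus $\Pi\mathcal S=\mathcal ST_{XW}-T_{XZ}T_{RW}$ is holomorphic in the disc, and so $\mathcal S(1/\lambda)=0$.

Suppose that LTI policies stabilize at SNRs tending to $p^*$. Their sensitivities are bounded in $\mathcal H^2$, so a subsequence converges locally uniformly. The limit $\mathcal S\in\mathcal H^2$ satisfies $\mathcal S(0)=1$, $\mathcal S(1/\lambda)=0$, and (14) with $p^*$.

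Both $\phi_L$ and $V$ are continuous and $O(1+|z|^2)$, so we may pass to boundary values. From (14), superharmonicity of $V$, and Jensen's inequality for $\mathcal H^2$ functions,
$$\langle\phi_L(\mathcal S)\rangle\le p^*,\qquad\langle V(\mathcal S)\rangle\le0,\qquad\langle\log|\mathcal S|\rangle\ge\log|\lambda| .$$
It follows that $\langle w(\mathcal S)\rangle\le\gamma_Lp^*-\log|\lambda|=0$. So $w(\mathcal S)=0$ almost everywhere on the circle.

A non-constant $\mathcal H^2$ function equals $1$ only on a null subset of the circle. Lemma 6.1 now gives $p^*\ge cL$, a contradiction. ∎

**Remark 6.1.** In [1], time variation serves to share a channel among several unstable modes. Part 3 shows that over three or more equal hops it can be needed for a single mode. Over one channel it never is [2].

## VII. Conclusions

The stabilization threshold of a Gaussian cascade with linear relays is the value $C(p)$ in (5). The plant enters only through $\log|\det A|$, and a non-linear sensor or controller does not raise the threshold. On a long symmetric cascade, the amplify-and-forward rate decays exponentially in $L$ while the cut-set bound stays constant. The best linear relays achieve $(\gamma+o(1))p/L$.

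We have not treated the boundary case $\log|\det A|=C(p)$. The constant $\gamma$ is characterized variationally, and the only numerical bounds proved here are $(\log2)^2/2\le\gamma\le1/2$.

## Appendix

We use three classical results.

**(F1)** [19, Ch. 8] The least superharmonic majorant of a bounded continuous function on a disc is continuous. It is harmonic where it exceeds the function.

**(F2)** (Hilbert's lemniscate theorem [20, Theorem 5.5.8].) Let $\mathcal K\subset\mathbb C$ be compact with connected complement, and let $\mathcal U\supset\mathcal K$ be open. Then some polynomial $q$ satisfies $|q|>\max_{\mathcal K}|q|$ outside $\mathcal U$.

**(F3)** (Caffarelli [21]; see [22] for a variable right-hand side.) Let $\psi$ be smooth with $\Delta\psi<0$ on an open set. Let $V\ge\psi$ be continuous and superharmonic, and harmonic where $w=V-\psi>0$. Then $w$ is locally $C^{1,1}$, and $\Delta w=-\mathbf 1_{\{w>0\}}\Delta\psi$.

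If also $0\in\partial\{w>0\}$ and $\rho_k\to0$, a subsequence of $\rho_k^{-2}w(\rho_k\,\cdot)$ converges locally uniformly. The limit is either a non-zero non-negative quadratic form or a positive multiple of $\max(x\cdot e,0)^2$ for a unit vector $e$.

### A. Proof of Lemma 2.1

**Part 1.** We have $c_\mu=|\mu|b+\tilde c$, where
$$\tilde c=\inf_\tau\sum_{j<i}\Big(\mu_ia\frac{\tau_i}{\tau_j}+\mu_jb\frac{\tau_j}{\tau_i}\Big).$$
The logarithm of the sum is jointly convex in $(\log a,\log b,\log\tau)$, and $\tilde c\ge2\sqrt{\mu_1\mu_2ab}$. So $\log\tilde c$ is a finite convex function of the harmonic functions $\log a$ and $\log b$. Hence $\tilde c$ is continuous and subharmonic off $\{0,1\}$.

At $0$ and $1$, $\tilde c$ vanishes. Being non-negative and upper semicontinuous, it is continuous there and satisfies the sub-mean inequality.

**Part 2.** Let $\rho=(2|\mu|)^{-1/2}$ and
$$\ell(z)=\begin{cases}\log\rho+|\mu|(|z|^2-\rho^2),&|z|\le\rho,\\ \log|z|,&|z|\ge\rho.\end{cases} \tag{15}$$
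This function is $C^{1,1}$, with $\ell\ge\log|z|$ and $\Delta\ell\le4|\mu|$. By Part 1, $\ell-c_\mu$ is a superharmonic majorant of $\psi_\mu$. It equals $\psi_\mu$ for $|z|\ge\rho$.

Apply (F1) on the disc $|z|<2\rho$. The singularity at $0$ is harmless: by the minimum principle, truncating $\psi_\mu$ at a sufficiently low level does not change its superharmonic majorants. The least majorant equals $\psi_\mu$ for $\rho\le|z|<2\rho$. Extending it by $\psi_\mu$ gives $V_\mu$.

**Parts 3 and 4.** Every design satisfies
$$\mathbb E[\log|z|-\mu\cdot x]\le\mathbb EV_\mu(z)\le V_\mu(1).$$
We show that lemniscate designs or silence approach this bound. Put $w_\mu=V_\mu-\psi_\mu$. If $w_\mu(1)=0$, then $V_\mu(1)=0$ and silence attains it.

Otherwise let $D$ be the component of $D_\mu$ containing $1$, and let $0<\varepsilon<w_\mu(1)$. The set $E=\{z\in D:w_\mu(z)\ge\varepsilon\}$ is a compact neighborhood of $1$ in $D$.

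Apply (F2) in the variable $1/(z-1)$. Take for $\mathcal K$ and $\mathcal U$ the images of the complements of $D$ and $E$ in the Riemann sphere. Both are symmetric about the real axis, so replacing $q(\xi)$ by $q(\xi)\overline{q(\bar\xi)}$ makes $q$ real. Scale it so that $|q|<1$ on $\mathcal K$, $|q|>1$ outside $\mathcal U$, and no critical value has modulus one.

Then $\{|f|\ge1\}\subset D$ and $w_\mu<\varepsilon$ on $\Gamma$. In particular $0\notin\Gamma$. Since $V_\mu$ is harmonic on $D$,
$$V_\mu(1)=\mathbb EV_\mu(z)\le\mathbb E\psi_\mu(z)+\varepsilon .$$
For $z\in\Gamma$ and $\tau_1=1$, the function $\mu\cdot x$ is strictly convex and coercive in $(\log\tau_2,\dots,\log\tau_L)$. Its minimizer is therefore a continuous function of $(a,b)$. This gives the required lemniscate design.

Let $C_0$ be the supremum over the restricted class in Part 4. We have shown
$$\sup_p\{C(p)-\mu\cdot p\}=\sup_p\{C_0(p)-\mu\cdot p\}=V_\mu(1).$$
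Both functions are finite, concave and non-decreasing on $(0,\infty)^L$. Each therefore equals the right side of (5): take a supergradient at $p$, which is non-negative, and increase its entries by an arbitrarily small amount. ∎

### B. Proof of Lemma 6.1

**Step 1: $w$ does not vanish on a neighborhood of $1$.** Suppose that $w=0$ for $|z-1|<\varepsilon$, where $\varepsilon<1/2$. Let $\ell$ be given by (15) with $|\mu|=\gamma_L/2$. Choose a smooth $\chi\ge0$ with $\chi(1)=0$ and $\chi=1$ for $|z-1|\ge\varepsilon/2$. For small $\delta>0$ put $\kappa=(1-\delta/2)\gamma_L$ and
$$\tilde V=\psi_\kappa+(1-\delta)w+\delta\chi\,(\ell-\log|z|).$$

For $|z-1|>\varepsilon/2$ this equals $(1-\delta)V+\delta(\ell-\gamma_L\phi_L/2)$, which is superharmonic and defines its value at $0$. For $|z-1|<\varepsilon$ we have $w=0$ and $\Delta\psi_\kappa\le-4\kappa$, while the last term has Laplacian $O(\delta)$.

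Thus for small $\delta$, $\tilde V$ is a superharmonic majorant of $\psi_\kappa$ with $\tilde V(1)=0$. This contradicts (13).

**Step 2: the zero at $1$ is isolated.** Substitute $z=1/(1-\xi^L)$. Then
$$\phi_L=|1-\xi^L|^{-2}\sum_{k=1}^L|\xi|^{2k}.$$
So near $\xi=0$ the obstacle is smooth with negative Laplacian, and $w$ is invariant under rotation by $2\pi/L$. By Step 1, $0\in\partial\{w>0\}$.

Suppose that $w$ has zeros $\xi_k\to0$ with $\xi_k\ne0$. Apply (F3) with $\rho_k=|\xi_k|$. The limit is invariant under the same rotation and vanishes at a point of the unit circle. But for $L\ge3$, the only invariant functions listed in (F3) are positive multiples of $|\xi|^2$. This is a contradiction.

**Step 3: a uniform distance from $1$.** Let $z_0\ne1$ be a zero of $w$ nearest to $1$, and let $\varepsilon=|z_0-1|$. We bound $\varepsilon$ from below, and may assume $\varepsilon\le1/4$.

On the disc $\mathcal B=\{|z-1|<1/2\}$ consider the superharmonic function $g=V-\log|z|$. It satisfies $g(1)=0$ and $g(z_0)=-\gamma_L\phi_L(z_0)$. By (12), $g\ge-\gamma_L\phi_L\ge-2$. It is harmonic for $|z-1|<\varepsilon$, and elsewhere (F3) gives $0\le-\Delta g\le\gamma_L\Delta\phi_L$.

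Write $g$ as a harmonic function $g_0$ plus a Green potential. Then $g_0\ge-2$ and $g_0(1)\le0$, so Harnack's inequality gives $g_0(1)-g_0(z_0)\le8\varepsilon$. The Green function of $\mathcal B$ satisfies
$$\mathcal G(1,y)-\mathcal G(z_0,y)=\log\frac{|y-z_0|}{|y-1|}-\log\big|1-4(z_0-1)\overline{(y-1)}\big|\le\frac{3\varepsilon}{|y-1|}.$$
Hence, with $dy$ denoting area measure,
$$\gamma_L\phi_L(z_0)\le8\varepsilon+\frac{3\gamma_L}{2\pi}\int_{\varepsilon\le|y-1|<1/2}\frac{\varepsilon}{|y-1|}\,\Delta\phi_L(y)\,dy. \tag{16}$$

For $0<s\le1$ and $0<\rho=|z-1|<1/2$,
$$\Delta(a^{1-s}b^s)=4a^{-s}b^{s-1}|z-1+s|^2\le32(s^2\rho^{2s-2}+1).$$
Treating $s\le1/4$ and $s>1/4$ separately gives
$$\varepsilon\int_\varepsilon^{1/2}(s^2\rho^{2s-2}+1)\,d\rho\le2s^2\varepsilon^{2s}+3\sqrt\varepsilon .$$
Also $\phi_L(z_0)\ge\frac14\sum_k\varepsilon^{2k/L}$. Inserting these bounds in (16) and using (12), we get an absolute constant $K_1$ with
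$$\frac1L\sum_{k=1}^L\varepsilon^{2k/L}\le K_1\Big(\frac1L\sum_{k=1}^L\frac{k^2}{L^2}\,\varepsilon^{2k/L}+\sqrt\varepsilon\Big).$$

Fix $s_0\in(0,1/4]$ with $K_1s_0^2\le1/2$. Absorbing the terms with $k/L\le s_0$ into the left side gives
$$\frac1L\sum_k\varepsilon^{2k/L}\le4K_1\varepsilon^{2s_0}.$$
If $L\ge4/s_0$, the terms with $k/L\le s_0/2$ contribute at least $s_0\varepsilon^{s_0}/4$. Thus $\varepsilon^{s_0}\ge s_0/(16K_1)$. Step 2 covers the finitely many remaining values of $L\ge3$.

**Step 4: a uniform distance from $0$.** On $|z|=1$ we have $\phi_L\le4L$, so $V\ge\psi\ge-2$. By the minimum principle, $V\ge-2$ on the unit disc. A zero of $w$ in that disc therefore has $\log|z|\ge\psi(z)=V(z)\ge-2$. Together with Step 3, this proves the lemma. ∎
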